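\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\title{A Simpler Analysis of Private Gradient Boosting via a Pathwise Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider differentially private mean estimation with a clipping threshold that is fixed before the data are seen. Tang et al.\ proved that their BoostedAdaSSP algorithm recovers a Gaussian mean at a nearly parametric rate, however small this threshold is. Their proof introduces an infinite-sample algorithm, analyzes it through two lemmas on clipped Gaussians, and compares it with the real one. We give a shorter proof that omits all three steps. An inequality for a single clipped residual gives a recursion for the error of the real algorithm, and a potential function solves it. The resulting bound is explicit and also holds for symmetric distributions other than the Gaussian.
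\end{abstract}

\section{Introduction}
Clipping is a standard way to limit the influence of one record on a statistic, and hence the noise needed for differential privacy \cite{DMNS06}. Its cost is bias: an average of values clipped to $[-\tau,\tau]$ cannot approach a mean outside that interval. This affects AdaSSP \cite{Wan18}, a leading method for private linear regression, whenever the scale of the labels is unknown.

Tang et al.\ \cite{TAK23} address the problem with BoostedAdaSSP, which repeatedly fits the clipped \emph{residuals} of its current model. Their main theoretical result (Theorem 5.1 of \cite{TAK23}) concerns the zero-dimensional case, in which the task is to estimate $\mu$ from $n$ samples of $\cN(\mu,1)$. For every fixed $\tau>0$, it gives privacy with parameter $\rho$ and, after a data-independent number of rounds, expected error $O(\log n/\sqrt n+\log^{3/2}n/(n\sqrt\rho))$.

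Their argument passes through a second algorithm, in which sample averages are replaced by expectations. Two lemmas bound the progress of that algorithm, one near $\mu$ and one far from it. Each cuts a Gaussian integral into pieces and compares densities at reflected points. The lemmas are combined into a convergence bound, and a further proposition controls the distance between the two algorithms.

We prove the same theorem by working with the real iterates only. The idea is to compare each clipped residual with the value it would take at $\mu$. After this centering, no data point increases the error, and every point within $\tau/2$ of $\mu$ reduces it. This holds for every dataset and every current estimate, so the dependence of the iterates on the data plays no role. The sample enters through just two averages, which are the same in all rounds, and the only probabilistic estimate we need is a variance bound.

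The accuracy proof consists of Section \ref{s.theory} and the two short arguments in Appendix \ref{a.proofs}. It uses no result of \cite{TAK23}.

\subsection{Additional Related Work}
The closest work is \cite{TAK23}, which contains the only earlier proof of this theorem that we know of. We keep its privacy argument. We also reuse an observation from the proof of its Proposition 5.3: since clipping is monotone and non-expansive, so is a boosting step. Our Proposition \ref{p.residual} sharpens this observation into a strict gain, which is what makes the Gaussian lemmas unnecessary.

The form of that gain, a probability times a truncated distance, is known. Chen, Wu and Hong \cite[Theorem 2]{CWH20} prove such a bound for the expected clipped gradient under symmetric noise, and \cite[Lemma B.2]{San27} gives a scalar variant. We need a statement for the empirical distribution, which is not symmetric, and centering provides it. Counting the observations with small residuals is also a standard way to show local strong convexity of the Huber loss (e.g.\ \cite{SZF20}).

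Without noise, the algorithm is a classical iteration for Huber's location estimator \cite{Hub81}; the link to the Huber loss is noted in \cite{TAK23}. Noisy gradient descent on such losses is studied in \cite{ABL23,YRZ24,CYZZ26}. The analysis of \cite{ABL23} covers general M-estimators and has better logarithmic factors than \cite{TAK23}. It gives high-probability bounds, takes smaller steps, and treats the initial phase separately.

Finally, our potential $ue^{u/r}$ is familiar from the Michaelis--Menten equation $u'=-pru/(r+u)$, along whose solutions it decays exponentially at rate $p$ \cite{SM97}.

\section{Preliminaries}
The data are $Y_1,\dots,Y_n\stackrel{\text{i.i.d.}}{\sim}\cN(\mu,1)$, with $\mu\in\mathbb{R}$ unknown. We write $\Phi$ for the standard Gaussian CDF and $\log$ for the natural logarithm. Clipping at $\tau>0$ is the map
\begin{align*}
C_\tau(a)=\max(-\tau,\min(a,\tau)).
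\end{align*}

\subsection{Differential Privacy (DP)}
Two datasets of size $n$ are neighbors if they differ in one entry.

\begin{definition}[Gaussian DP \cite{DRS22}]
A mechanism is $\gamma$-GDP if, for any two neighbors and any $\alpha\in[0,1]$, no level-$\alpha$ test between its two output distributions has more power than the best level-$\alpha$ test of $\cN(0,1)$ against $\cN(\gamma,1)$.
\end{definition}

The following standard facts are used only for privacy.

\begin{theorem}[Theorem 2.7 and Corollary 3.3 of \cite{DRS22}]\label{t.gdp}
If a real statistic changes by at most $s$ between neighbors, then releasing it with added noise $\cN(0,s^2/\gamma^2)$ is $\gamma$-GDP. An adaptive composition of $R$ mechanisms, each $\gamma$-GDP, is $\gamma\sqrt R$-GDP.
\end{theorem}

\section{Private Mean Estimation via Gradient Boosting}
Algorithm \ref{a.boost} is Algorithm 2 of \cite{TAK23}, with the same initialization, step size and noise. As in the appendix of that paper, Gaussian DP with parameter $\rho$ means $\sqrt\rho$-GDP.

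\begin{algorithm}[h]
\caption{Zero-dimensional BoostedAdaSSP \cite{TAK23}}
\label{a.boost}
\begin{algorithmic}
\State \textbf{Input} Data $Y_1,\dots,Y_n$, threshold $\tau>0$, number of rounds $R$, privacy parameter $\rho>0$
\State \textbf{Initialize} $\hat\mu_0=0$
\For{$j\in[R]$}
\State Draw $Z_j\sim\cN\big(0,\,4R\tau^2/(n^2\rho)\big)$ independently
\State $\hat\mu_j=\hat\mu_{j-1}+\frac1n\sum_{i\in[n]}C_\tau(Y_i-\hat\mu_{j-1})+Z_j$
\EndFor
\State \textbf{Return} $\hat\mu_R$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t.privacy}
For all $\tau$, $\rho$ and $R$, Algorithm \ref{a.boost} is $\sqrt\rho$-GDP.
\end{theorem}
\begin{proof}
Given $\hat\mu_{j-1}$, changing one entry moves the clipped average by at most $2\tau/n$. By Theorem \ref{t.gdp}, each round is $\sqrt{\rho/R}$-GDP. The whole sequence of iterates, and hence the last one, is then $\sqrt\rho$-GDP.
\end{proof}

\section{Theoretical Analysis}\label{s.theory}
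We now turn to accuracy. Theorems \ref{t.privacy} and \ref{t.main} together give Theorem 5.1 of \cite{TAK23}.

\begin{theorem}\label{t.main}
Let $\tau,\rho>0$ and $p=\Pr[|Y_1-\mu|\le\tau/2]=2\Phi(\tau/2)-1>0$. For all $\mu\in\mathbb{R}$ and $n,R\ge1$,
\begin{align}\label{eq.main}
\E|\hat\mu_R-\mu|\le|\mu|\,e^{2|\mu|/\tau-pR}+\frac{2R\tau}{\sqrt n}+\frac{2R^{3/2}\tau}{n\sqrt\rho}.
\end{align}
In particular, for $n\ge2$ take $R=\lceil(\log n)/p\rceil$, which depends only on $n$ and $\tau$. Then for fixed $\tau$ and $\mu$,
\begin{align}\label{eq.rate}
\E|\hat\mu_R-\mu|=O\left(\frac{\log n}{\sqrt n}+\frac{\log^{3/2}n}{n\sqrt\rho}\right).
\end{align}
\end{theorem}

The proof rests on two facts about real numbers, both proved in Appendix \ref{a.proofs}. The first describes the effect of one centered data point $x$ on a current error $t$.

\begin{proposition}\label{p.residual}
Let $r=\tau/2$. For all $x,t\in\mathbb{R}$,
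\begin{align*}
|t+C_\tau(x-t)-C_\tau(x)|\le|t|-\one\{|x|\le r\}\min(|t|,r).
\end{align*}
\end{proposition}

The second solves the recursion that results from averaging the first.

\begin{proposition}\label{p.recursion}
Let $p\in[0,1]$ and $r>0$. If nonnegative numbers $a_j,\varepsilon_j$ satisfy $a_j\le a_{j-1}-p\min(a_{j-1},r)+\varepsilon_j$ for all $j\in[R]$, then
\begin{align*}
a_R\le a_0\,e^{a_0/r-pR}+\sum_{j\in[R]}\varepsilon_j.
\end{align*}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{t.main}]
Put $r=\tau/2$, $X_i=Y_i-\mu$ and $\Delta_j=\hat\mu_j-\mu$, and define
\begin{align*}
S=\frac1n\sum_{i\in[n]}C_\tau(X_i),\qquad \hat p=\frac1n\sum_{i\in[n]}\one\{|X_i|\le r\}.
\end{align*}
Adding and subtracting $S$ in the update gives
\begin{align*}
\Delta_j=\frac1n\sum_{i\in[n]}\big(\Delta_{j-1}+C_\tau(X_i-\Delta_{j-1})-C_\tau(X_i)\big)+S+Z_j.
\end{align*}
By Proposition \ref{p.residual}, the average has absolute value at most $|\Delta_{j-1}|-\hat p\min(|\Delta_{j-1}|,r)$. Hence
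\begin{align}\label{eq.recursion}
|\Delta_j|\le|\Delta_{j-1}|-p\min(|\Delta_{j-1}|,r)+\varepsilon_j,
\qquad\text{where }\varepsilon_j=|S|+r|\hat p-p|+|Z_j|.
\end{align}
Since $|\Delta_0|=|\mu|$, Proposition \ref{p.recursion} shows that, for every outcome of the data and the noise,
\begin{align*}
|\Delta_R|\le|\mu|\,e^{2|\mu|/\tau-pR}+\sum_{j\in[R]}\varepsilon_j.
\end{align*}
We have $\E C_\tau(X_i)=0$, because $X_i$ is symmetric and $C_\tau$ is odd. So each of $S$ and $r(\hat p-p)$ is an average of $n$ independent mean-zero variables bounded by $\tau$, and has second moment at most $\tau^2/n$. Therefore
\begin{align}\label{eq.variance}
\E\varepsilon_j\le(\E\varepsilon_j^2)^{1/2}\le\frac{2\tau}{\sqrt n}+\frac{2\tau\sqrt R}{n\sqrt\rho},
\end{align}
which proves \eqref{eq.main}. For $R=\lceil(\log n)/p\rceil$ we have $e^{-pR}\le1/n$ and $R=O(\log n)$, which proves \eqref{eq.rate}.
\end{proof}

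\begin{thebibliography}{DMNS06}

\bibitem[ABL23]{ABL23}
Marco Avella-Medina, Casey Bradshaw, and Po-Ling Loh.
Differentially private inference via noisy optimization.
\emph{Annals of Statistics}, 51(5), 2023. arXiv:2103.11003.

\bibitem[CWH20]{CWH20}
Xiangyi Chen, Zhiwei Steven Wu, and Mingyi Hong.
Understanding gradient clipping in private SGD: A geometric perspective.
In \emph{NeurIPS}, 2020. arXiv:2006.15429.

\bibitem[CYZZ26]{CYZZ26}
Jinyuan Chang, Lin Yang, Mengyue Zha, and Wen-Xin Zhou.
Adapting to noise tails in private linear regression.
arXiv:2603.07505, 2026.

\bibitem[DMNS06]{DMNS06}
Cynthia Dwork, Frank McSherry, Kobbi Nissim, and Adam Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{Theory of Cryptography Conference}, 2006.

\bibitem[DRS22]{DRS22}
Jinshuo Dong, Aaron Roth, and Weijie J. Su.
Gaussian differential privacy.
\emph{Journal of the Royal Statistical Society, Series B}, 84(1), 2022. Numbering as in arXiv:1905.02383.

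\bibitem[Hub81]{Hub81}
Peter J. Huber.
\emph{Robust Statistics}. Wiley, 1981.

\bibitem[San27]{San27}
Elioth Sanabria.
Regret-minimax clipping under unknown gradient noise.
arXiv:2612.49485, 2027.

\bibitem[SM97]{SM97}
Santiago Schnell and Claudio Mendoza.
Closed form solution for time-dependent enzyme kinetics.
\emph{Journal of Theoretical Biology}, 187(2), 1997.

\bibitem[SZF20]{SZF20}
Qiang Sun, Wen-Xin Zhou, and Jianqing Fan.
Adaptive Huber regression.
\emph{Journal of the American Statistical Association}, 115(529), 2020.

\bibitem[TAK$^+$23]{TAK23}
Shuai Tang, Sergul Aydore, Michael Kearns, Saeyoung Rho, Aaron Roth, Yichen Wang, Yu-Xiang Wang, and Zhiwei Steven Wu.
Improved differentially private regression via gradient boosting.
arXiv:2303.03451, 2023.

\bibitem[Wan18]{Wan18}
Yu-Xiang Wang.
Revisiting differentially private linear regression: optimal and adaptive prediction \& estimation in unbounded domain.
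In \emph{UAI}, 2018. arXiv:1803.02596.

\bibitem[YRZ24]{YRZ24}
Myeonghun Yu, Zhao Ren, and Wen-Xin Zhou.
Gaussian differentially private robust mean estimation and inference.
\emph{Bernoulli}, 30(4):3059--3088, 2024.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Omitted Proofs in Section \ref{s.theory}}\label{a.proofs}

\begin{proof}[Proof of Proposition \ref{p.residual}]
Negating both $x$ and $t$ changes neither side, so assume $t\ge0$. Then $L=C_\tau(x)-C_\tau(x-t)$ is the length of $[x-t,x]\cap[-\tau,\tau]$. Thus $0\le L\le t$, and the left side equals $t-L$. If $|x|\le r$, the intersection contains $[x-\min(t,r),\,x]$, so $L\ge\min(t,r)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p.recursion}]
Let $u_j=\max(0,\,a_j-\sum_{k\le j}\varepsilon_k)$, so that $u_0=a_0$ and $u_j\le a_j$. The hypothesis gives
\begin{align*}
a_j-\sum_{k\le j}\varepsilon_k\le u_{j-1}-p\min(u_{j-1},r).
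\end{align*}
The right side is nonnegative, so it also bounds $u_j$. Now consider the product $u\cdot e^{u/r}$. From $u_{j-1}$ to $u_j$ neither factor grows, and one falls to at most $e^{-p}$ times its value: the first if $u_{j-1}\le r$ (as $1-p\le e^{-p}$), and the second otherwise. Hence $u_R\le u_Re^{u_R/r}\le e^{-pR}a_0e^{a_0/r}$, which is the claim.
\end{proof}

\subsection{Some Additional Consequences}
The proof of the main theorem is complete. We record three things that the same argument also gives.

\textbf{Dependence on the mean.} The constant in \eqref{eq.rate} depends on $\mu$, as it does in \cite{TAK23}. Some dependence is unavoidable, since $|\E\hat\mu_R|\le R\tau$. If a bound $|\mu|\le B$ is known and $n\ge2$, take $R=\lceil(2B/\tau+\log n)/p\rceil$. The first term of \eqref{eq.main} is then at most $B/n\le R\tau/n$, and the error is $O(R\tau/\sqrt n+R^{3/2}\tau/(n\sqrt\rho))$ with an absolute constant. The number of extra rounds is linear in $B$, like the warm-up period of \cite{TAK23}.

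\textbf{Other distributions.} Gaussianity was used only to obtain $\E C_\tau(Y_1-\mu)=0$ and the value of $p$. So \eqref{eq.main} holds, with $p=\Pr[|Y_1-\mu|\le\tau/2]$, for i.i.d.\ data from any distribution symmetric about $\mu$. The distribution need not be unimodal, have a density, or have any finite moment.

\textbf{A sharper rate.} Proposition \ref{p.recursion} charges every $\varepsilon_j$ in full. Discounting the older ones saves a factor of $\log n$ in both terms of \eqref{eq.rate}, whenever its privacy term is at most $1$.

\begin{theorem}
Fix $\tau>0$ and $\mu$, and let $n\ge2$ and $R=\lceil(\log n)/p\rceil$. If $n\sqrt\rho\ge\log^{3/2}n$, then
\begin{align*}
\E|\hat\mu_R-\mu|=O\left(\frac1{\sqrt n}+\frac{\sqrt{\log n}}{n\sqrt\rho}\right).
\end{align*}
\end{theorem}
\begin{proof}
Let $\nu$ be the right side of \eqref{eq.variance}. Set $w_0=0$ and $w_j=(1-p)w_{j-1}+\varepsilon_j$, so that $(\E w_j^2)^{1/2}\le\nu/p$ by Minkowski's inequality. For $d_j=|\Delta_j|-w_j$, inequality \eqref{eq.recursion} becomes
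\begin{align*}
d_j\le d_{j-1}-p\min(d_{j-1},\,r-w_{j-1})\le d_{j-1}-p\min(d_{j-1},\,r/2)+pw_{j-1}^2/\tau,
\end{align*}
where the second step uses $r-w\ge r/2-w^2/(2r)$. The map $d\mapsto d-p\min(d,r/2)$ is nondecreasing and vanishes at $0$, so the outer inequality also holds for the sequence $\max(0,d_j)$. Applying Proposition \ref{p.recursion} with $r/2$ in place of $r$ and taking expectations gives
\begin{align*}
\E|\Delta_R|\le|\mu|\,e^{4|\mu|/\tau-pR}+\frac\nu p+\frac{R\nu^2}{p\tau}.
\end{align*}
The first two terms are of the claimed order. The third is $O(\log n/n+\log^2n/(n^2\rho))$, which is also of that order when $n\sqrt\rho\ge\log^{3/2}n$.
\end{proof}

\end{document}
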